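\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\SPoA}{\mathrm{SPoA}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\sym}{\mathrm{sym}}

\title{Which Half of Symmetry Matters in Sequential\\ Weighted Congestion Games with Two Players?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a symmetric two-player congestion game, the follower may use every action of the leader, and the leader may use every action of the follower. The second condition causes an infinite regress in the linear program that computes the sequential price of anarchy. We ask whether this condition affects the value. It does not, for any weights and any class of nondecreasing cost functions that contains the constants. We determine the exact sequential price of anarchy of symmetric two-player games for polynomial costs with nonnegative coefficients, for every degree and all weights. For affine costs this closes the two gaps left by van den Bosse, Uetz and Walter. It also shows that, for uniform affine costs and a sufficiently heavy leader, sequential play is worse than simultaneous play. We prove that without symmetry this never happens for two players. Finally, constants cannot be dispensed with: for multiples of $1+x$ and an open set of weights, every finite truncation of the regress overestimates the price of anarchy, which we nevertheless determine exactly.
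\end{abstract}

\section{Introduction}

We consider weighted congestion games~\cite{Ros} in which two players move one after the other. Van den Bosse, Uetz and Walter~\cite{BUW} computed the price of anarchy of such games, for affine costs, with a linear program (LP) that has one label for each relevant action. They point out that this fails for symmetric games. A best response of the second player is then also an option for the first, so it needs a best response of its own, and so on. Our question is whether this regress has any effect on the price of anarchy. We begin with the model.

\paragraph{Problem definition.}
Player~$i\in\{1,2\}$ has a weight $w_i>0$ and a family $\cA_i$ of \emph{actions}, which are subsets of a finite set of resources. Let $W=w_1+w_2$. Each resource $r$ has a cost function $g_r$ from a \emph{class} $\cG$. By a class we mean a nonzero set of nondecreasing functions on $(0,\infty)$ that is closed under nonnegative linear combinations and whose nonzero members are positive. For a set $S$ of resources put
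\[
 Q(S)=\sum_{r\in S}g_r(w_1),\qquad P(S)=\sum_{r\in S}g_r(w_2),\qquad M(S)=\sum_{r\in S}g_r(W).
\]
These are the costs of $S$ for player~1 alone, for player~2 alone, and when shared, so $Q,P\le M$. We use the same notation for a single cost function. In the profile $(X,Y)$ the \emph{latencies} are
\[
 L_1(X,Y)=Q(X\setminus Y)+M(X\cap Y),\qquad L_2(X,Y)=P(Y\setminus X)+M(X\cap Y).
\]
Player~$i$ pays $\gamma_iL_i$, where $\gamma_i>0$, and the social cost is $\gamma_1L_1+\gamma_2L_2$. \emph{Uniform costs} have $\gamma_i=1$, and \emph{proportional costs} have $\gamma_i=w_i$. A game is \emph{symmetric} if $\cA_1=\cA_2$. In a symmetric \emph{network routing game}, the actions are all $s$-$t$ paths of a digraph.

\paragraph{Equilibria.}
Player~1, the \emph{leader}, moves first, and player~2 is the \emph{follower}. A subgame-perfect equilibrium is a pair $(E,f)$. Here $f(X)\in\cA_2$ minimizes $L_2(X,\cdot)$ for every $X\in\cA_1$, and $E\in\cA_1$ minimizes $L_1(X,f(X))$. We write $v=L_1(E,f(E))$ and $u=L_2(E,f(E))$. For simultaneous play we use pure Nash equilibria.

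\paragraph{Price of anarchy.}
The price of anarchy of a game is the largest social cost of an equilibrium divided by the minimum social cost $\OPT$. If $\OPT=0$, then all equilibria have cost $0$, and we disregard the game. Fix $\cG$, $w$, $\gamma$ and the order of play. We denote by $\SPoA$ the supremum of the sequential price of anarchy over all games. The suprema over games with $\cA_1\subseteq\cA_2$, with $\cA_1\supseteq\cA_2$ and with $\cA_1=\cA_2$ are denoted by $\SPoA^{\subseteq}$, $\SPoA^{\supseteq}$ and $\SPoA^{\sym}$.

\paragraph{Contribution and known results.}
Symmetry consists of two inclusions, and only $\cA_1\supseteq\cA_2$ produces the regress. We show that
\[
 \SPoA^{\sym}=\SPoA^{\subseteq}\qquad\text{and}\qquad \SPoA^{\supseteq}=\SPoA
\]
for every class that contains the constants (Theorem~\ref{thm:halves}). For these classes the troublesome inclusion is therefore irrelevant, and symmetric games with six actions suffice. For polynomials we obtain a closed formula (Theorem~\ref{thm:poly}); see Table~\ref{tab:results}. Without constants the regress can matter at every depth (Theorem~\ref{thm:depth}).

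\begin{table}[ht]
\centering
\caption{Sequential price of anarchy of symmetric two-player games. All values are also tight for network routing games.}\label{tab:results}
\medskip
\begin{tabular}{l|l|c|c|l}
\textbf{Costs} & \textbf{Weights} & \textbf{Known} & \textbf{Exact value} & \textbf{Result}\\\hline
affine & equal & $7/5$~\cite{CJKU} & $7/5$ & \\
affine, uniform & worst case & $[1.4,\,2]$~\cite{CJKU,BUW} & $2$ & Cor.~\ref{cor:uni}\\
affine, proportional & worst case & $[1.4,\,1.5]$~\cite{CJKU,BUW} & $\approx1.4160$ & Cor.~\ref{cor:prop}\\
degree $d$, any $\gamma$ & any fixed pair & & closed formula & Thm.~\ref{thm:poly}
\end{tabular}
\end{table}

The sequential price of anarchy was introduced by Paes Leme, Syrgkanis and Tardos~\cite{PST}. For two unweighted players and affine costs it equals $3/2$~\cite{JU}, whereas the simultaneous value is $2$~\cite{CK}. For symmetric network routing games, Correa, de Jong, de Keijzer and Uetz~\cite{CJKU} proved the value $7/5$, against $8/5$ for simultaneous play. They also showed that the sequential value is unbounded when the number of players grows. Goldberg and Polpinit~\cite{GP} studied the cost of a selfish leader in a different model, with splittable flow on parallel links.

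The closest work is~\cite{BUW}. It gives the exact dependence on the weights for affine two-player games in all cases except the symmetric sequential one, for which we know of no exact result with unequal weights. In the cases computed there, sequential play lowers the price of anarchy. We prove that for general two-player games it cannot raise it, whatever the class (Theorem~\ref{thm:never}). For symmetric games it can, already for affine costs (Corollary~\ref{cor:worse}).

Several of our tools are borrowed. Merging resources that lie in the same actions is from~\cite{JU,BUW}, and bounding the price of anarchy by dual multipliers is from~\cite{Bilo,BUW}. Our network is a weighted variant of the $7/5$ example in~\cite{CJKU}. That constant cost functions lead to simple worst cases is familiar from nonatomic routing~\cite{Rou}.

\paragraph{Outline.}
Sections~\ref{sec:poly}, \ref{sec:general} and~\ref{sec:noconst} contain the results for polynomials, for arbitrary classes, and for classes generated by one function. The upper bounds and the reductions between games are proved in Section~\ref{sec:proofs}.

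\section{Results for polynomial costs}\label{sec:poly}

For $p,q\in(0,1]$ let $\sigma=\max(p,q)$ and
\begin{equation}\label{eq:rho}
 \rho_1=\frac{\gamma_1(1-q)}{\gamma_1q+\gamma_2},\qquad
 \rho_2=\frac{(1-q)\bigl(\gamma_1q+\gamma_2(1-p)\bigr)}{\gamma_1q+\gamma_2(p+q-pq)},\qquad
 \rho_3=\frac{\gamma_2(1-p)}{\gamma_1q(2-\sigma)+\gamma_2p}.
\end{equation}

\begin{theorem}\label{thm:poly}
Let $\cG$ consist of the polynomials of degree at most $d\ge1$ with nonnegative coefficients, and let $q=(w_1/W)^d$ and $p=(w_2/W)^d$. Then
\[
 \SPoA^{\sym}=1+\max(\rho_1,\rho_2,\rho_3).
\]
This value is attained by a network routing game with at most five vertices.
\end{theorem}

For equal weights and $\gamma_1=\gamma_2$ the value is $(4^d+2^{d+1}-1)/(3\cdot2^d-1)$, which is $7/5$ for $d=1$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[n/.style={draw,thick,circle,inner sep=0,minimum size=5mm},e/.style={->,thick}]
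\node[n] (s) at (0,0) {$s$};
\node[n] (a) at (2.4,1.3) {$a$};
\node[n] (b) at (5.4,1.3) {$b$};
\node[n] (c) at (4.2,0) {$c$};
\node[n] (t) at (8.2,0) {$t$};
\draw[e] (s) -- node[above left] {$zT$} (a);
\draw[e] (a) -- node[above] {$(1-z)T$} (b);
\draw[e] (b) -- node[above right] {$0$} (t);
\draw[e] (a) -- node[below left] {$0$} (c);
\draw[e] (b) -- node[above left] {$0$} (c);
\draw[e] (s) -- node[below] {$h$} (c);
\draw[e] (c) -- node[above,pos=0.45] {$(1-z)T$} (t);
\draw[e] (s) to[bend right=22] node[below] {$1$} (t);
\end{tikzpicture}
\caption{The network for $\rho_2$ and $\rho_3$, with the cost function of each arc.}\label{fig:net}
\end{figure}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:poly}]
Let $T(x)=(x/W)^d$, so that $(Q(T),P(T),M(T))=(q,p,1)$.

First take two parallel arcs with costs $T$ and $1$. It is an equilibrium outcome for both players to use the first arc, at latencies $(1,1)$. Moving the follower to the second arc gives latencies $(q,1)$. The ratio of the social costs is $1+\rho_1$.

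Now take Figure~\ref{fig:net} with $z\in\{q,\sigma\}$. Let $h$ be the constant $q$ if $z=q$, and let $h=T$ if $z=p>q$. In both cases $Q(h)=q$ and $P(h)=z$. The five paths are
\[
 E=s\text{-}a\text{-}b\text{-}c\text{-}t,\quad Y=s\text{-}a\text{-}b\text{-}t,\quad Z=s\text{-}a\text{-}c\text{-}t,\quad H=s\text{-}c\text{-}t,\quad F=s\text{-}t .
\]
Against $E$, the follower has latency $2-z$ on $E$ and $1$ on every other path. So we may set $f(E)=F$, and the leader then has latency $q(2-z)\le1$.

Against $Y$, the paths $Z$ and $H$ give the follower $z+p(1-z)$, and the other paths give at least $1$. Against $Z$, the path $Y$ gives $z+p(1-z)$, and the other paths give at least $1$. Set $f(Y)=Z$ and $f(Z)=Y$. On $Y$ and on $Z$ the leader then has latency $z+q(1-z)\ge q(2-z)$. Finally, $Q(H)=q(2-z)$ and $Q(F)=1$, so these two paths are no better for the leader, whatever the response.

Hence $(E,F)$ is an equilibrium outcome with latencies $(q(2-z),1)$. For $z=q$, the profile $(Y,H)$ has latencies $(q,\,p+q-pq)$, which gives the ratio $1+\rho_2$. For $z=\sigma$, the profile $(H,Y)$ has latencies $(q(2-\sigma),\,p)$, which gives $1+\rho_3$.
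\end{proof}

\subsection{Uniform affine costs}

\begin{corollary}\label{cor:uni}
For uniform affine costs, $\SPoA^{\sym}$ equals
\begin{itemize}
\item[(a)] $1+\dfrac{w_1(w_1+w_2)}{w_1^2+3w_1w_2+w_2^2}$ if $w_2\le w_1$,
\item[(b)] $1+\dfrac{2w_1w_2}{2w_1^2+2w_1w_2+w_2^2}$ if $w_1\le w_2\le\sqrt2\,w_1$,
\item[(c)] $1+\dfrac{w_2}{2w_1+w_2}$ if $w_2\ge\sqrt2\,w_1$.
\end{itemize}
The supremum over all weights is $2$.
\end{corollary}

\begin{proof}
For $d=1$ and $\gamma_1=\gamma_2$, the terms in~\eqref{eq:rho} are
\[
 \rho_1=\frac{w_2}{2w_1+w_2},\qquad \rho_2=\frac{2w_1w_2}{W^2+w_1^2},\qquad \rho_3=\frac{w_1W}{W^2+w_1\min(w_1,w_2)} .
\]
We have $\rho_3\ge\rho_2$ if $w_1\ge w_2$, and $\rho_3\le\rho_2$ if $w_1\le w_2$. Moreover, $\rho_2\ge\rho_1$ is equivalent to $w_2^2\le2w_1^2$. All three terms are less than $1$, and $\rho_1\to1$ as $w_2/w_1\to\infty$.
\end{proof}

By~\cite[Theorem~5(c)]{BUW}, the price of anarchy of symmetric \emph{simultaneous} games with uniform affine costs is $2(w_1^2+w_1w_2+w_2^2)/W^2$ whenever $w_1\ge\tau w_2$, where $\tau\approx3.153$.

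\begin{corollary}\label{cor:worse}
For symmetric games with uniform affine costs and $w_1\ge\tau w_2$, the sequential price of anarchy is strictly larger than the simultaneous one.
\end{corollary}

\begin{proof}
The difference between the two values is
\[
 \frac{w_2^2\,(w_1^2-2w_1w_2-w_2^2)}{W^2\,(w_1^2+3w_1w_2+w_2^2)} ,
\]
which is positive because $\tau>1+\sqrt2$.
\end{proof}

The excess is small. For weights $(4,1)$ the sequential value is $49/29\approx1.690$, and the simultaneous value is $42/25=1.68$.

\subsection{Proportional affine costs}

\begin{corollary}\label{cor:prop}
For proportional affine costs,
\[
 \SPoA^{\sym}=1+\frac{w_1w_2(w_1+w_2)}{(w_1+w_2)(w_1^2+w_2^2)+w_1^2\min(w_1,w_2)} .
\]
The maximum over all weights is approximately $1.4160$. It is attained when $w_2/w_1\approx1.2966$ is the positive root of $x^4+2x^3-4x-2$.
\end{corollary}

\begin{proof}
We may take $(\gamma_1,\gamma_2)=(q,p)$, where $p+q=1$. Then $\rho_j=pq/(p^2+q^2+e_j)$ with $e_1=pq$, $e_2=pq^2$ and $e_3=q^2\min(p,q)$. So $\rho_3$ is largest, which gives the formula.

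Let $x=w_2/w_1$. For $x\le1$ we have $\rho_3=x(1+x)/(1+2x+x^2+x^3)$. Its derivative has numerator $1+2x+x^2-2x^3-x^4>0$. For $x\ge1$ we have $\rho_3=x(1+x)/(2+x+x^2+x^3)$. Its derivative has numerator $2+4x-2x^3-x^4$, which changes sign exactly once for $x>0$, at the stated root.
\end{proof}

\section{Results for arbitrary classes}\label{sec:general}

\begin{theorem}\label{thm:halves}
Suppose that $\cG$ contains the nonnegative constant functions. Then, for all $w$ and $\gamma$:
\begin{itemize}
\item[(a)] $\SPoA^{\sym}=\SPoA^{\subseteq}$. More precisely, for every game with $\cA_1\subseteq\cA_2$ there is a symmetric game with six actions and nine resources whose price of anarchy is at least as large.
\item[(b)] $\SPoA^{\supseteq}=\SPoA$.
\end{itemize}
\end{theorem}

The sequential LP of~\cite{BUW} uses five labels. The leader has the labels $O_1$ and $E$, and the follower has $O_2$, $f(E)$ and $f(O_1)$, where $(O_1,O_2)$ is a social optimum. Its variables are the cost coefficients of one resource for each set of labels. It maximizes the cost of $(E,f(E))$ subject to $\OPT=1$ and to the inequalities which say that the labels are correct.

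\begin{corollary}\label{cor:lp}
Let $\cG$ be generated by finitely many functions, one of which is constant. Then $\SPoA^{\sym}$ is the value of this LP with all five labels made admissible for the follower.
\end{corollary}

\begin{proof}
Every feasible solution is a game with $\cA_1\subseteq\cA_2$. Conversely, take such a game, keep only $O_1$ and $E$ for the leader, and keep only the five labelled actions for the follower. The equilibrium and the optimum survive. Merging resources that lie in the same labelled actions and rescaling gives a feasible solution. So the LP computes $\SPoA^{\subseteq}$, and Theorem~\ref{thm:halves}(a) applies.
\end{proof}

The next result shows that Corollary~\ref{cor:worse} depends on the restriction to symmetric games. It does not need constants.

\begin{theorem}\label{thm:never}
For every class $\cG$ and all $w$ and $\gamma$, the value $\SPoA$ is at most the price of anarchy of general simultaneous two-player games with the same $\cG$, $w$ and $\gamma$.
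\end{theorem}

\section{Results for classes generated by one function}\label{sec:noconst}

In this section $\cG=\{\beta g:\beta\ge0\}$ for one function $g$. Let $T=g/g(W)$, $q=Q(T)$ and $p=P(T)$. Let $\rho_1,\rho_2$ be as in~\eqref{eq:rho}, and put
\[
 \rho_0=\frac{\gamma_2(1-p)}{2(\gamma_1q+\gamma_2p)} .
\]
We call $|S|=M(S)$ the \emph{size} of $S$. Then
\[
 L_1(X,Y)=q|X|+(1-q)|X\cap Y|,\qquad L_2(X,Y)=p|Y|+(1-p)|X\cap Y| .
\]

\begin{theorem}\label{thm:single}
If $w_1\ge w_2$ and $\gamma_1\ge\gamma_2$, then $\SPoA^{\sym}=1+\max(\rho_0,\rho_1,\rho_2)$.
\end{theorem}

To measure the effect of the regress, consider a game with $\cA_1\subseteq\cA_2$, an equilibrium $(E,f)$ and a social optimum $(O_1,O_2)$. We say that these have \emph{depth $k$} if $X,f(X),\dots,f^k(X)$ belong to $\cA_1$ for each $X\in\{O_1,O_2,E\}$. Let $\SPoA^{(k)}$ be the supremum of the equilibrium cost divided by $\OPT$ under this condition. As in Corollary~\ref{cor:lp}, this is the value of the LP in which the regress is carried out for $k$ rounds. The definition makes sense for every class, and
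\[
 \SPoA^{\subseteq}\ge\SPoA^{(0)}\ge\SPoA^{(1)}\ge\dots\ge\SPoA^{\sym}.
\]
If the class contains the constants, all these values are equal by Theorem~\ref{thm:halves}.

\begin{theorem}\label{thm:depth}
In the setting of Theorem~\ref{thm:single}, suppose that
\[
 p<q<1,\qquad \rho_0\ge\max(\rho_1,\rho_2),\qquad \gamma_1(q-p)\le\gamma_2\,p(1-p).
\]
Then $\SPoA^{(k)}>\SPoA^{\sym}$ for every $k\ge0$.
\end{theorem}

For example, take uniform costs, $g(x)=1+x$ and $w=(1,\frac12)$. Then $q=\frac45$, $p=\frac35$ and $(\rho_0,\rho_1,\rho_2)=(\frac17,\frac19,\frac6{43})$. The price of anarchy is $8/7$, and no finite number of rounds finds it. The three hypotheses hold strictly, so they also hold for all nearby weights.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:single}]
Take the two parallel arcs and Figure~\ref{fig:net} with $z=q$, and replace each constant cost $\kappa$ by $(\kappa/p)T$. Such an arc still costs $\kappa$ for the follower alone, and it costs the leader at least $\kappa$ because $q\ge p$. The leader uses it neither in the equilibrium nor in the profile used for comparison, and it lies in none of $E,Y,Z$. So the earlier verification gives $1+\rho_1$ and $1+\rho_2$.

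For $\rho_0$, take resources $U_1,V_1,U_2,V_2$ of size $1/2$ and one resource of size $(1+p)/(2p)$. The actions are $X_i=\{U_i,V_i\}$ for $i=1,2$, $E=\{U_1,U_2\}$, and the singleton $F$ consisting of the last resource. Against $E$, the follower has latency $(1+p)/2$ on $X_1$, $X_2$ and $F$, and latency $1$ on $E$. Set $f(E)=F$. The leader then has latency $q$ on $E$, which is optimal because every action has size at least $1$. The profile $(X_1,X_2)$ has latencies $(q,p)$, so the ratio is at least $1+\rho_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
We perturb the last game. Fix $k$, let $\varepsilon>0$ be small, and put $\kappa=(1+\varepsilon)/2$ and $u=p+(1-p)\kappa$. For $i=1,2$ take disjoint intervals $U_i,V_i,F_i$ of lengths $\kappa$, $1-\kappa$ and $u/(2p)$. Let $I[x]$ be the initial segment of length $x$ of an interval $I$. Define $E=U_1\cup U_2$, $F=F_1\cup F_2$ and
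\[
 X_i(t)=U_i\ \cup\ \bigl(V_i\setminus V_i[(1+p)t]\bigr)\ \cup\ U_{3-i}[pt]\ \cup\ F_i[pt].
\]
We use the parameters
\[
 t_0=0,\qquad t_{j+1}=\frac{q\varepsilon+(q-p)t_j}{p(1-q)}\quad(0\le j\le k).
\]
They are strictly increasing, and each is a fixed multiple of $\varepsilon$. Cutting the intervals at the finitely many endpoints gives a finite set of resources, with size equal to length. The leader's actions are $E$, $F$ and all $X_i(t_j)$ with $j\le k$. The follower has these and both actions $X_i(t_{k+1})$.

We have $|X_i(t)|=1-(1-p)t$ and $|X_i(t)\cap X_{3-i}(t')|=p(t+t')$. Also $|X_i(t)\cap E|=\kappa+pt$ and $|X_i(t)\cap F|=pt$. Hence
\begin{align}
 L_1(X_i(t),X_{3-i}(t'))&=q-(q-p)t+p(1-q)t', & L_2(E,X_i(t))&=u,\label{eq:lad1}\\
 L_2(X_i(t),X_{3-i}(t'))&=p+p(1-p)t, & L_2(F,X_i(t))&=p.\label{eq:lad2}
\end{align}
Set $f(X_i(t_j))=X_{3-i}(t_{j+1})$, $f(E)=F$ and $f(F)=X_1(0)$.

These are best responses for small $\varepsilon$. Against $X_i(t_j)$, the follower is indifferent among the actions $X_{3-i}(t')$, whose latency tends to $p$ as $\varepsilon\to0$. The latency of each other action tends to $1$ or to $(1+p)/2$. Against $E$, every action other than $E$ gives $u$, and $E$ gives $1+\varepsilon>u$. Against $F$, the actions $E$ and $F$ give more than $p$.

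By~\eqref{eq:lad1} and the recursion, the leader has latency $q(1+\varepsilon)$ on each $X_i(t_j)$, the same as on $E$. On $F$ the latency is at least $q|F|$, which is larger because $|F|\to(1+p)/(2p)>1$. So $(E,f)$ is an equilibrium.

Next, $(X_1(0),X_2(0))$ is a social optimum. Its cost is $\gamma_1q+\gamma_2p$, and by~\eqref{eq:lad1} and~\eqref{eq:lad2} the cost of $(X_i(t),X_{3-i}(t'))$ exceeds this by
\[
 \bigl(\gamma_2p(1-p)-\gamma_1(q-p)\bigr)t+\gamma_1p(1-q)t'\ \ge\ 0 .
\]
In the limit $\varepsilon\to0$, every other profile consists of actions of size at least $1$, and it either includes $F$ or has an overlap of size at least $1/2$. It is therefore strictly more expensive for small $\varepsilon$.

The construction has depth $k$, and the equilibrium costs
\[
 \gamma_1q(1+\varepsilon)+\gamma_2u\ >\ \gamma_1q+\gamma_2(1+p)/2\ =\ (1+\rho_0)\OPT .
\]
By Theorem~\ref{thm:single}, $\SPoA^{\sym}=1+\rho_0$, which completes the proof.
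\end{proof}

\section{LP based proofs and reductions}\label{sec:proofs}

\paragraph{Blocks.}
Fix a game, an equilibrium $(E,f)$ and a social optimum $(X,O_2)$, and let $Y=f(X)$. Partition $X\cup Y\cup E$ into seven \emph{blocks}:
\[
\begin{array}{l|cccc}
 & X\setminus Y & X\cap Y & Y\setminus X & \text{outside }X\cup Y\\\hline
\text{in }E & A_1 & A_2 & A_3 & A_0\\
\text{not in }E & B_1 & B_2 & B_3 &
\end{array}
\]
We identify each block with the sum of its cost functions, which lies in $\cG$. Define
\begin{align*}
 \ell_1&=Q(X)=Q(A_1+B_1+A_2+B_2), & u_X&=L_2(E,X)=M(A_1+A_2)+P(B_1+B_2),\\
 \ell_2&=L_2(X,Y)=M(A_2+B_2)+P(A_3+B_3), & u_Y&=L_2(E,Y)=M(A_2+A_3)+P(B_2+B_3),\\
 \bar v&=L_1(X,Y)=Q(A_1+B_1)+M(A_2+B_2).
\end{align*}

\begin{lemma}\label{lem:blocks}
In every game, $\OPT\ge\gamma_1\ell_1+\gamma_2\ell_2$, $Q(E)\le v\le\bar v$ and $u\le u_Y$. In particular,
\begin{equation}\label{eq:P}
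 Q(A_0+A_2+A_3)\le Q(B_1)+M(A_2+B_2).
\end{equation}
If $\cA_1\subseteq\cA_2$, then also $u\le u_X$ and
\begin{equation}\label{eq:N}
 M(B_2)+P(B_3)\le M(A_1)+P(A_0).
\end{equation}
\end{lemma}

\begin{proof}
We have $\ell_1\le L_1(X,O_2)$, and $\ell_2\le L_2(X,O_2)$ because $Y$ is a best response to $X$. The leader could play $X$, so $v\le\bar v$. The follower could answer $E$ by $Y$, so $u\le u_Y$. Inequality~\eqref{eq:P} restates $Q(E)\le\bar v$. If $\cA_1\subseteq\cA_2$, the follower could also answer $E$ by $X$, and $X$ by $E$. This gives $u\le u_X$ and $L_2(X,Y)\le L_2(X,E)$, and the latter is~\eqref{eq:N}.
\end{proof}

\paragraph{Dual multipliers for polynomials.}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:poly}]
Let $\rho=\max(\rho_1,\rho_2,\rho_3)$, and put
\[
 \mu=\min(\gamma_2,\ \rho\gamma_1q),\qquad \eta=\max\Bigl(0,\ \frac{\gamma_2(1-p)-\rho\gamma_2p-\mu}{q}\Bigr).
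\]
We first claim that
\begin{equation}\label{eq:eta}
 \eta\le\rho\gamma_1(1-\sigma),\qquad (\gamma_1+\eta)(1-q)\le\rho(\gamma_1q+\gamma_2).
\end{equation}
If $\eta=0$, the first inequality is trivial and the second says $\rho\ge\rho_1$. If $\eta>0$, then $\mu<\gamma_2$, so $\mu=\rho\gamma_1q$ and $\eta q=\gamma_2(1-p)-\rho(\gamma_1q+\gamma_2p)$. After substitution, the two inequalities say $\rho\ge\rho_3$ and $\rho\ge\rho_2$.

By Lemma~\ref{lem:blocks} it suffices to prove
\begin{equation}\label{eq:dual}
 \gamma_1\bar v+\mu u_X+(\gamma_2-\mu)u_Y+\eta\bigl(\bar v-Q(E)\bigr)\le(1+\rho)(\gamma_1\ell_1+\gamma_2\ell_2).
\end{equation}
Both sides are linear in the blocks. So we may assume that one block is $(x/W)^k$ with $0\le k\le d$, and that the others vanish. Let $q_k=(w_1/W)^k\ge q$ and $p_k=(w_2/W)^k\ge p$, and note that $p_k/q_k\le\sigma/q$. For the blocks $A_0$ and $B_3$, inequality~\eqref{eq:dual} is immediate. For the others it reads
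\begin{align*}
 A_1:&\quad \mu\le\rho\gamma_1q_k,\\
 A_3:&\quad \gamma_2-\mu-\eta q_k\le(1+\rho)\gamma_2p_k,\\
 B_1:&\quad \eta+\mu p_k/q_k\le\rho\gamma_1,\\
 A_2:&\quad (\gamma_1+\eta)(1-q_k)\le\rho(\gamma_1q_k+\gamma_2),\\
 B_2:&\quad \gamma_1(1-q_k)+\eta-\gamma_2(1-p_k)\le\rho(\gamma_1q_k+\gamma_2).
\end{align*}
The first two hold by the definitions of $\mu$ and $\eta$. The next two follow from~\eqref{eq:eta} and $\mu p_k/q_k\le\rho\gamma_1\sigma$.

For $B_2$, the second inequality in~\eqref{eq:eta} shows that it is enough to prove
\[
 \eta q-\gamma_2(1-p_k)\le\rho\gamma_1(q_k-q).
\]
Let $\lambda=(p_k-p)/(1-p)\in[0,1]$. Since $\eta q\le\gamma_2(1-p)$, the left side is at most $\lambda\eta q$, which is at most $\rho\gamma_1\lambda q(1-\sigma)$ by~\eqref{eq:eta}. It remains to show $\lambda q(1-\sigma)\le q_k-q$.

If $w_1\le w_2$, then $\sigma=p$ and $qp_k\le pq_k$. Hence $\lambda q(1-\sigma)=q(p_k-p)\le p(q_k-q)\le q_k-q$. If $w_1\ge w_2$, then $\sigma=q$, and the points $(q_k,p_k)$ lie on the graph of $x\mapsto x^e$ with $e=\ln p/\ln q\ge1$. By convexity, they lie on or below the chord from $(q,p)$ to $(1,1)$. This says $\lambda(1-q)\le q_k-q$, which suffices.
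\end{proof}

\paragraph{Cutting off the regress.}
We now treat the blocks as seven functions in $\cG$ that we are free to modify. The quantities $\ell_1,\ell_2,\bar v,u_X,u_Y$ are given by the formulas above. Let $\bar u=\min(u_X,u_Y)$. A modification is \emph{admissible} if it preserves~\eqref{eq:P} and~\eqref{eq:N}, increases neither $\ell_1$ nor $\ell_2$, and decreases neither $\bar v-\ell_1$ nor $\bar u-\ell_2$. Note that
\[
 \bar v-\ell_1=M(A_2+B_2)-Q(A_2+B_2).
\]

\begin{lemma}\label{lem:normal}
Suppose that $\cG$ contains the constants and that the blocks satisfy~\eqref{eq:P} and~\eqref{eq:N}. By admissible modifications we can achieve $A_0=B_3=0$ and
\begin{equation}\label{eq:normal}
 M(B_2)\le M(A_1),\qquad Q(B_1)\le M(A_3)-M(A_1)\le P(B_1).
\end{equation}
We can also achieve that, for some $\theta\le1$, every block $D$ satisfies $Q(D)\ge\theta M(D)$, with equality for $D=A_1$.
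\end{lemma}

\begin{proof}
Among the constant $1$ and the nonzero blocks, choose a function that minimizes $Q/M$. Scale it to a function $T$ with $M(T)=1$, and let $\theta=Q(T)$. Every function formed below is a nonnegative combination of $1$ and the original blocks, so it satisfies $Q\ge\theta M$.

\emph{Step 1.} Set $B_3=0$. This lowers $\ell_2$ and $u_Y$ by the same amount and leaves $u_X$ unchanged.

\emph{Step 2.} Replace $A_1$ by $M(A_1)T$. This can only lower $\ell_1$ and $\bar v$, and it lowers them equally.

\emph{Step 3.} If $Q(B_1)>P(B_1)$, replace $B_1$ by the constant $Q(B_1)$. The only effect is to raise $u_X$. From now on $Q(B_1)\le P(B_1)$.

\emph{Step 4.} Choose $\lambda\in[0,1]$ with $\lambda M(B_2)=\min(M(B_2),P(A_0))$. Add $\lambda M(B_2)T$ to $A_2$, multiply $B_2$ by $1-\lambda$, and set $A_0=0$. Then $M(A_2+B_2)$ is unchanged, and so are $\bar v$ and $\ell_2$. The value $\ell_1$ does not increase, and $u_X,u_Y$ do not decrease. Inequality~\eqref{eq:P} survives because $Q(A_2)$ grows by at most $\theta M(A_0)\le Q(A_0)$. Inequality~\eqref{eq:N} survives and now reads $M(B_2)\le M(A_1)$.

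\emph{Step 5.} If $M(A_3)>M(A_1)+P(B_1)$, scale $A_3$ down until equality holds. This lowers $\ell_2$ and leaves $\bar u=u_X$ unchanged. Afterwards $M(A_3)\le M(A_1)+P(B_1)$, that is, $\bar u=u_Y$.

\emph{Step 6.} If $M(A_3)<M(A_1)+Q(B_1)$, scale $A_1$ down until either equality holds or $M(A_1)=M(B_2)$. Throughout, $\bar u=u_Y$ is unchanged, and $\ell_1$ and $\bar v$ fall equally.

\emph{Step 7.} If the inequality in Step~6 is still strict, then $M(A_1)=M(B_2)$. Let
\[
 \lambda=\frac{M(A_3)}{M(A_1)+Q(B_1)}<1 .
\]
Add $(1-\lambda)B_2$ to $A_2$, and multiply $A_1$, $B_1$ and $B_2$ by $\lambda$. The sum $A_2+B_2$ is unchanged, and so are $\ell_2$ and $\bar v-\ell_1$. The value $\ell_1$ does not increase, and $\bar u=u_Y$ does not decrease. We still have $M(B_2)=M(A_1)$. Finally, \eqref{eq:P} holds because now $Q(A_3)\le M(A_3)=M(B_2)+Q(B_1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:halves}(a)]
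Take a game with $\cA_1\subseteq\cA_2$ and a worst equilibrium. We may assume that its cost exceeds $\OPT$. By Lemma~\ref{lem:blocks}, the price of anarchy is at most
\begin{equation}\label{eq:ratio}
 1+\frac{\gamma_1(\bar v-\ell_1)+\gamma_2(\bar u-\ell_2)}{\gamma_1\ell_1+\gamma_2\ell_2},
\end{equation}
and admissible modifications do not decrease this expression. Apply Lemma~\ref{lem:normal}. It suffices to construct a symmetric game that has an equilibrium with latencies $(\bar v,\bar u)$ and a profile with latencies $(\ell_1,\ell_2)$.

Write $A_3=S+A'$, where $S$ and $A'$ are nonnegative multiples of $A_3$ and $M(A')=M(A_1)$. Put $m_0=M(S)$ and $m_1=M(A_1)$. By Lemma~\ref{lem:normal},
\begin{equation}\label{eq:split}
 Q(B_1)\le m_0\le P(B_1),\qquad Q(A')\ge Q(A_1).
\end{equation}
The nine resources have the cost functions $A_1,B_1,A_2,B_2,S,A'$ and the constants
\[
 K_O=M(A_2+B_2),\qquad K_F=M(A_2+A_3),\qquad K_E=\bar v-Q(A_1+A_2+A_3).
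\]
Here $K_E\ge0$ by~\eqref{eq:P}. The six actions are
\begin{align*}
 X&=\{A_2,B_2,A_1,B_1\}, & Y&=\{A_2,B_2,S,A'\}, & Z&=\{A_2,B_2,S,A_1\},\\
 O&=\{K_O,S,A'\}, & E&=\{A_1,A_2,S,A',K_E\}, & F&=\{B_2,K_F\}.
\end{align*}
The profile $(X,O)$ has latencies $(\ell_1,\ell_2)$.

Let $n=M(A_2+B_2)$, $n'=M(A_2)+P(B_2)$ and $n''=P(A_2+B_2)$, so that $n\ge n'\ge n''$. Let $\delta=m_1-M(B_2)+K_E$, which is nonnegative by~\eqref{eq:normal}. The follower's latencies are as follows. Columns are the leader's actions, and rows are the follower's.
\begin{center}\footnotesize
\setlength{\tabcolsep}{3.5pt}\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|l|l|l|l|l}
 & $X$ & $Y$ & $Z$ & $O$ & $E$\\\hline
$X$ & $n+M(B_1)+m_1$ & $n+P(B_1)+P(A_1)$ & $n+P(B_1)+m_1$ & $n''+P(B_1)+P(A_1)$ & $n'+P(B_1)+m_1$\\
$Y$ & $\boxed{n+P(A_3)}$ & $n+m_0+m_1$ & $\boxed{n+m_0+P(A')}$ & $n''+m_0+m_1$ & $n'+m_0+m_1$\\
$Z$ & $n+P(S)+m_1$ & $\boxed{n+m_0+P(A_1)}$ & $n+m_0+m_1$ & $\boxed{n''+m_0+P(A_1)}$ & $n'+m_0+m_1$\\
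$O$ & $n+P(A_3)$ & $n+m_0+m_1$ & $n+m_0+P(A')$ & $n+m_0+m_1$ & $n+m_0+m_1$\\
$E$ & $n+P(A_3)+\delta$ & $n+m_0+P(A_1)+\delta$ & $n+m_0+P(A')+\delta$ & $\ge n''+m_0+P(A_1)+\delta$ & $n+m_0+m_1+\delta$\\
$F$ & $n+m_0+m_1$ & $n+m_0+m_1$ & $n+m_0+m_1$ & $n'+m_0+m_1$ & $\boxed{n'+m_0+m_1}$
\end{tabular}
\end{center}
Each boxed entry is minimal in its column, by~\eqref{eq:split} and $P\le M$. Let $f$ select these responses, and let $f(F)$ be any best response to $F$.

The leader then has latency $\bar v=n+Q(B_1)+Q(A_1)$ on $X$ and on $E$. On $Y$ and $O$ the latency is $n+m_0+Q(A')$, and on $Z$ it is $n+m_0+Q(A_1)$. Both are at least $\bar v$ by~\eqref{eq:split}. On $F$ the latency is at least
\[
 Q(F)=n+m_0+m_1-\bigl(M(B_2)-Q(B_2)\bigr)\ \ge\ n+m_0+m_1-(1-\theta)m_1=n+m_0+Q(A_1)\ \ge\ \bar v .
\]
So $(E,f)$ is an equilibrium. Its latencies are $\bar v$ and $n'+m_0+m_1=u_Y=\bar u$.
\end{proof}

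\begin{proof}[Proof of Theorem~\ref{thm:halves}(b)]
For an arbitrary game, the price of anarchy is at most~\eqref{eq:ratio} with $u_Y$ in place of $\bar u$. Set $A_0=A_1=B_3=0$, and replace $B_1$ by the constant $\min(Q(B_1),Q(A_3))$. This preserves~\eqref{eq:P}, $\bar v-\ell_1$ and $u_Y-\ell_2$, and it increases neither $\ell_1$ nor $\ell_2$. Define $n,n',K_O,K_E,K_F$ as before, so that $\bar v=n+Q(B_1)\le n+Q(A_3)$. Give both players the actions
\[
 Y=\{A_2,B_2,A_3\},\qquad O=\{K_O,A_3\},\qquad F=\{B_2,K_F\}.
\]
Give the leader also $X=\{A_2,B_2,B_1\}$ and $E=\{A_2,A_3,K_E\}$.

Against each of $X$, $Y$ and $F$, the action $Y$ is a best response: $O$ only replaces $A_2,B_2$ by their shared cost $n$, and $F$ gives $n+M(A_3)$. With this response the leader has latency $\bar v$, $n+M(A_3)$ and $n+M(A_3)$, respectively. On $O$ the leader has at least $n+Q(A_3)$. Against $E$, the actions $Y$ and $F$ give the follower $n'+M(A_3)=u_Y$, and $O$ gives $n+M(A_3)$. Hence $(E,F)$ is an equilibrium outcome with latencies $(\bar v,u_Y)$, while $(X,O)$ has latencies $(\ell_1,\ell_2)$.
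\end{proof}

\paragraph{From sequential to simultaneous play.}

\begin{proof}[Proof of Theorem~\ref{thm:never}]
Take the blocks of any sequential game as resources. Add resources $D_0,D_1,D_2$ whose costs are multiples of a fixed nonzero function in $\cG$. The actions are
\begin{align*}
 \text{player 1:}&\quad X=\{A_1,B_1,A_2,B_2\},\quad E^*=\{A_3,D_1\};\\
 \text{player 2:}&\quad O^*=\{A_3,B_3,D_0\},\quad F^*=\{A_2,B_2,D_2\}.
\end{align*}
Choose $D_0$ with $P(D_0)=M(A_2+B_2)$. Choose $D_1$ with $Q(E^*)=\bar v$, which is possible because $Q(A_3)\le\bar v$. Choose $D_2$ with
\[
 P(F^*)=M(A_2+B_2+A_3)+P(B_3)=L_2(E^*,O^*),
\]
which is possible because $P\le M$. The actions $E^*$ and $F^*$ are disjoint, and $L_1(X,F^*)=\bar v$. So $(E^*,F^*)$ is a Nash equilibrium, with latencies $\bar v\ge v$ and $P(F^*)\ge u_Y\ge u$. The profile $(X,O^*)$ has latencies $(\ell_1,\ell_2)$, and Lemma~\ref{lem:blocks} completes the proof.
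\end{proof}

\paragraph{An extremal action.}
By Theorem~\ref{thm:depth}, the remaining upper bound cannot be obtained by following best responses for a fixed number of rounds. We instead choose an extremal action among all actions of the game, in the spirit of a potential argument~\cite{Ros}.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:single}]
In a symmetric game, let $\Psi(X)=\gamma_1q|X|+\gamma_2L_2(X,f(X))$. As in Lemma~\ref{lem:blocks}, $\min\Psi\le\OPT$. Among the minimizers of $\Psi$, choose $X$ of smallest size, and let $Y=f(X)$. Since $X$ is a possible response to $Y$,
\[
 \Psi(Y)\le\gamma_1q|Y|+\gamma_2L_2(Y,X)=\Psi(X)+(\gamma_1q-\gamma_2p)\bigl(|Y|-|X|\bigr).
\]
We have $\gamma_1q\ge\gamma_2p$, so $|Y|<|X|$ would contradict the choice of $X$. Also $|X|>0$, as otherwise $\OPT=0$. After scaling, $|X|=1$ and $|Y|=1+e$ with $e\ge0$. Let $z=|X\cap Y|\in[0,1]$.

The leader could play $X$, so $q|E|\le v\le q+(1-q)z$. This gives $|E|+z\le1+z/q$. The follower could answer $E$ by $X$ or by $Y$. Hence $u\le1$, and since $|E\cap X|+|E\cap Y|\le|E|+z$,
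\[
 2u\le p(2+e)+(1-p)(1+z/q).
\]
So the equilibrium costs at most $N(z)+\gamma_2pe$, while $\OPT\ge\Psi(X)=D(z)+\gamma_2pe$, where
\[
 N(z)=\gamma_1\bigl(q+(1-q)z\bigr)+\gamma_2\min\Bigl(1,\ \frac{1+p}{2}+\frac{(1-p)z}{2q}\Bigr),\qquad
 D(z)=\gamma_1q+\gamma_2\bigl(p+(1-p)z\bigr).
\]
The price of anarchy is thus at most $\max(1,N(z)/D(z))$. The function $D$ is affine and positive, and $N$ is affine on $[0,q]$ and on $[q,1]$. Therefore $N/D$ is maximized at $z=0$, $z=q$ or $z=1$. Its values there are $1+\rho_0$, $1+\rho_2$ and $1+\rho_1$.
\end{proof}

\section{Concluding remarks}

When constant costs are available, symmetry lowers the sequential price of anarchy only because the follower can copy the leader. The leader's additional options can always be made unattractive at no loss in the ratio. Without constants, this need not be possible at any finite depth.

Two questions remain. For classes without constants, we have an exact formula only for one generator with $w_1\ge w_2$ and $\gamma_1\ge\gamma_2$. We do not know whether some finitely generated class has no worst-case symmetric game at all. Also, the game constructed for Theorem~\ref{thm:halves}(a) need not be a network routing game. Networks are worst possible for polynomials, but we do not know whether this holds for every class that contains the constants.

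\end{document}
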